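\documentclass[reprint,amsmath,amssymb,pra,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm,thm-restate,braket,booktabs,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ot}{\otimes}
\newcommand{\tp}{^{\otimes t}}
\newcommand{\ad}{^{\dagger}}
\newcommand{\id}{\mathds{1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\mbf}{\mathbb{F}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\stab}{\mathrm{Stab}}
\newcommand{\fit}{\mathrm{fit}}

\begin{document}
\title{Sample-optimal learning of stabilizer states, one qubit at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chang, Caro, Larocca and West recently showed that the number $L_\delta(n)$ of copies needed to identify an $n$-qubit stabilizer state, with worst-case error $0<\delta<1/8$, lies between $n+\lceil\log_2(1/\delta)\rceil-3$ and $n+\lceil\log_2(1/\delta)\rceil+4$, and that a polynomial-time algorithm attains the upper bound. Here we give a short, elementary proof of this theorem with the same constants. Our algorithm finds one stabilizer by coherently solving a linear system, uses it to disentangle one qubit, and repeats on the same copies. Its analysis is a quantum union bound and a geometric series, and it improves the running time from $\mco(n(n+\log(1/\delta))^4)$ to $\mco(n^3(n+\log(1/\delta)))$. The lower bound follows by applying the Cauchy--Schwarz inequality to a single POVM element. Neither half uses Fourier analysis, representation theory or the theory of quadratic forms.
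\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Stabilizer states can be highly entangled and yet have short classical descriptions~\cite{ag04,nc}, which makes them a natural target for quantum learning. Aaronson and Gottesman showed that an $n$-qubit stabilizer state can be identified from $\mco(n)$ copies~\cite{ag08}. Montanaro reached this scaling with two-copy Bell measurements~\cite{montanaro}, and Bittel et al.\ with adaptive single-copy measurements~\cite{bittel} (see Table~\ref{tab:prior}).

Chang, Caro, Larocca and West~\cite{cclw} determined the sample complexity up to an additive constant. Their algorithm reduces to states of full support, compresses the isotypic components of a representation of $\mathbb Z_4^n\times\mbf_2^{n(n-1)/2}$, and applies a Fourier transform. The compression rests on a Witt extension theorem for $\mathbb Z_4$-valued quadratic forms, coherent evaluation of Gauss sums, and approximate synthesis of rotations. Their lower bound first finds the optimal measurement for the full-support states and then estimates a Hellinger overlap. Hayashi and Lu obtained the leading coefficient in every prime local dimension~\cite{hl1} and, using Clifford representation theory, the exact optimal success probability for qubits~\cite{hl2}. The latter result is finer than the bounds considered here, but does not come with an efficient algorithm.

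In this work we reprove the main theorem of Ref.~\cite{cclw} from the basic rules of the stabilizer formalism. Write $\stab_n$ for the set of pure $n$-qubit stabilizer states. Let $L_\delta(n)$ be the least $t$ for which some measurement on $\ket\psi\tp$ returns $\psi$ with probability at least $1-\delta$, for every $\psi\in\stab_n$.

\begin{thm}\label{thm:main}
If $n\geq1$ and $0<\delta<1/8$, then
\begin{equation*}
n+\lceil\log_2(1/\delta)\rceil-3\leq L_\delta(n)\leq n+\lceil\log_2(1/\delta)\rceil+4 .
\end{equation*}
An algorithm using only Clifford and Toffoli gates attains the upper bound in time $\mco(n^3(n+\log(1/\delta)))$.
\end{thm}

\noindent
This is Theorem~1 of Ref.~\cite{cclw}, except that the time bound there is the larger $\mco(n(n+\log(1/\delta))^4)$.

The ingredients of our algorithm have precedents. Arunachalam et al.\ learn phase states by measuring all but one qubit in the computational basis and solving linear equations~\cite{abdy}. Closest to us, Pang and Solomonik learn a full-support stabilizer state by measuring the remaining qubit in the $X$ or $Y$ basis and fitting an affine function to the outcomes~\cite{ps}. They spend fresh copies on each qubit, $\mco(n^2)$ in all. Adaptively building a Clifford that sends the unknown state to a basis state is the strategy of Ref.~\cite{bittel}. Running many nearly deterministic tests on one set of copies is also an old idea (see, e.g., Ref.~\cite{ehk}), and we control the disturbance with Gao's union bound~\cite{gao}.

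Our observation is that these pieces combine with almost no loss. A coherently computed affine fit is nearly deterministic, so a single batch of copies can serve all $n$ qubits. Moreover, its error bound halves each time a qubit is removed, so all the rounds together cost only twice as much error as the first.

\begin{table}[t]
\centering\footnotesize
\begin{tabular*}{\columnwidth}{@{\extracolsep{\fill}}lccc@{}}
\toprule
Approach & Copies & Coherence & Time\\
\midrule
Bell sampling~\cite{montanaro,cclw} & $2n+\mco(1)$ & $2$ & $\mco(n^3)$\\
Adaptive Cliffords~\cite{bittel} & $4n+\mco(\sqrt n)$ & $1$ & $\mco(n^3)$\\
Fourier decoding~\cite{cclw} & $n+\mco(1)$ & $n+\mco(1)$ & $\mco(n^5)$\\
\midrule
This work & $n+\mco(1)$ & $n+\mco(1)$ & $\mco(n^4)$\\
\bottomrule
\end{tabular*}
\caption{Efficient stabilizer learners at constant failure probability. Coherence is the number of copies measured jointly.}
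\label{tab:prior}
\end{table}

\section{Upper bound}\label{sec:upper}

We first describe the algorithm and then bound its error and running time. The four lemmas stated along the way are proved in the appendices.

A \emph{Pauli string} is a tensor product of the matrices $\id,X,Y,Z$, with a sign $\pm$. The \emph{stabilizers} of $\phi\in\stab_m$ are the Pauli strings that fix it, and they form a group. We use two textbook facts~\cite{ag04,nc}.
\begin{enumerate}
\item[(F1)] If a Pauli string $P$ commutes with all stabilizers of $\phi$, then $P$ or $-P$ is a stabilizer. Otherwise $\braket{\phi|P|\phi}=0$.
\item[(F2)] Clifford unitaries permute $\stab_m$ transitively. If $\ket{\phi'}\ot\ket0$ is a stabilizer state, then so is $\ket{\phi'}$.
\end{enumerate}

\subsection{Learning algorithm overview}

The algorithm has rounds $m=n,n-1,\dots,1$. Round $m$ acts on the first $m$ qubits of each of the $t$ copies, and aims to put qubit $m$ into the state $\ket0$.

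\subsubsection{Disentangling one qubit}

For $a=(a_0,\dots,a_{m-1})\in\mbf_2^m$ and $\sigma\in\{X,Y,Z\}$, let
\begin{equation}
P_{a,\sigma}=(-1)^{a_0}\,Z^{a_1}\ot\cdots\ot Z^{a_{m-1}}\ot\sigma .
\end{equation}
It is enough to search among these strings:

\begin{restatable}{lem}{candidates}\label{lem:candidates}
Every $\phi\in\stab_m$ is fixed by some $P_{a,\sigma}$.
\end{restatable}

Let $R_X=H$, $R_Y=HS\ad$ and $R_Z=\id$ act on qubit $m$, so that $R_\sigma P_{a,\sigma}R_\sigma\ad=P_{a,Z}$. The diagonal operator $P_{a,Z}$ fixes the basis state $\ket x$ if
\begin{equation}\label{eq:affine}
x_m=a_0+a_1x_1+\dots+a_{m-1}x_{m-1}
\end{equation}
in $\mbf_2$, and negates it otherwise. Let $V_a$ be the circuit of at most $m$ NOT and CNOT gates that adds the right-hand side of Eq.~\eqref{eq:affine} to $x_m$. If $P_{a,\sigma}$ fixes $\phi$, then $R_\sigma\ket\phi$ is supported on strings satisfying Eq.~\eqref{eq:affine}. Hence
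\begin{equation}\label{eq:peel}
V_aR_\sigma\ket\phi=\ket{\phi'}\ot\ket0 ,
\end{equation}
and $\phi'\in\stab_{m-1}$ by (F2). (For $m=1$, $\phi'$ is a phase.)

\subsubsection{Coherent affine fitting}

Given strings $\x=(x^{(1)},\dots,x^{(t)})\in(\mbf_2^m)^t$, imposing Eq.~\eqref{eq:affine} on each of them gives $t$ linear equations for $a$. Let $\fit(\x)$ be the lexicographically first solution, or $\bot$ if there is none. Let $\mcm_{m,\sigma}$ be the projective measurement with projectors
\begin{equation}\label{eq:proj}
(R_\sigma\ad)\tp\Big(\sum_{\x:\,\fit(\x)=a}\ket{\x}\!\bra{\x}\Big)R_\sigma\tp,\quad a\in\mbf_2^m\cup\{\bot\}.
\end{equation}
It reveals the value of the fit and nothing else about $\x$.

Define the \emph{ideal outcome} of $\mcm_{m,\sigma}$ for $\phi\in\stab_m$ to be the lexicographically first $a$ such that $P_{a,\sigma}$ fixes $\phi$, or $\bot$ if there is none. There are $2^m$ candidates $a$, and a false one survives each copy with probability at most $1/2$. This gives:

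\begin{restatable}{lem}{fitting}\label{lem:fit}
Let $\phi\in\stab_m$. Applied to $\ket\phi\tp$, the measurement $\mcm_{m,\sigma}$ returns the ideal outcome for $\phi$ except with probability at most $2^{m-t}$.
\end{restatable}

\subsubsection{The algorithm}

We keep a classical record $C$ of the Clifford circuit applied to each copy, starting from $C=\id$. For $m=n,\dots,1$:
\begin{enumerate}
\item Toss a fair coin to choose one of the orders $(X,Y,Z)$ and $(Z,Y,X)$.
\item Taking $\sigma$ in that order, measure $\mcm_{m,\sigma}$ until an outcome $a\neq\bot$ appears. Abort if all three outcomes are $\bot$.
\item Apply $V_aR_\sigma$ to every copy, and set $C\leftarrow V_aR_\sigma C$.
\end{enumerate}
At the end, output the state $C\ad\ket{0^n}$, described by its stabilizer generators $C\ad Z_1C,\dots,C\ad Z_nC$.

\subsection{Resource accounting}\label{sec:accounting}

Lemma~\ref{lem:fit} concerns fresh copies, whereas the algorithm reuses its copies. The quantum union bound says that this costs only a factor of four.

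\begin{restatable}{lem}{union}\label{lem:union}
\emph{(Gao~\cite{gao}.)} For a unit vector $\Psi$ and orthogonal projectors $A_1,\dots,A_k$,
\begin{equation*}
1-\|A_k\cdots A_1\Psi\|^2\leq4\sum_{j=1}^k\|(\id-A_j)\Psi\|^2 .
\end{equation*}
\end{restatable}

Fix the input $\psi\in\stab_n$ and all $n$ coins. These determine an \emph{ideal run} as follows. Put $\phi_n=\psi$, and in round $m$ let every measurement return its ideal outcome for $\phi_m$. By Lemma~\ref{lem:candidates}, the round finds a stabilizer $P_{a,\sigma}$ of $\phi_m$ after some number $k_m\leq3$ of measurements, and Eq.~\eqref{eq:peel} then defines $\phi_{m-1}$. The ideal run ends with $C\ket\psi\propto\ket{0^n}$, so its output is correct.

Let $\Pi_j$ be the projector for the $j$th outcome of the ideal run, extended by the identity on the unused qubits. Let $C_j$ be the value of $C$ when that measurement is made, and put
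\begin{equation}
A_j=(C_j\ad)\tp\,\Pi_j\,C_j\tp,\qquad\Psi=\ket\psi\tp .
\end{equation}
By induction on $j$, the unnormalised state of the actual algorithm on obtaining the first $j$ ideal outcomes is $C_j\tp A_j\cdots A_1\Psi$. It therefore follows the whole ideal run with probability $\|A_k\cdots A_1\Psi\|^2$, where $k=\sum_mk_m$.

If measurement $j$ belongs to round $m$, then $C_j\ket\psi=\ket{\phi_m}\ot\ket{0^{n-m}}$, so Lemma~\ref{lem:fit} gives $\|(\id-A_j)\Psi\|^2\leq2^{m-t}$. By Lemma~\ref{lem:union},
\begin{equation}\label{eq:coins}
\Pr[\text{failure}\mid\text{coins}]\leq4\sum_{m=1}^nk_m2^{m-t}.
\end{equation}

The bound $k_m\leq3$ would already give Theorem~\ref{thm:main} with $+5$ in place of $+4$; the coins save the last copy. The state $\phi_m$ depends only on the coins of earlier rounds. Condition on those, and fix a $\sigma$ that Lemma~\ref{lem:candidates} provides for $\phi_m$. Its positions in the two orders add up to $4$, so $\mathbb E\,k_m\leq2$. Averaging Eq.~\eqref{eq:coins} gives, for every $\psi$,
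\begin{equation}\label{eq:fail}
\Pr[\text{failure}]\leq8\sum_{m=1}^n2^{m-t}<2^{n+4-t}.
\end{equation}
This is at most $\delta$ for $t=n+\lceil\log_2(1/\delta)\rceil+4$.

The running time is dominated by at most $3n$ reversible Gaussian eliminations:

\begin{restatable}{lem}{runtime}\label{lem:time}
The algorithm can be implemented exactly, with Clifford and Toffoli gates and computational-basis measurements, in time $\mco(n^3t)$.
\end{restatable}

\noindent
This proves the upper bound and the time bound in Theorem~\ref{thm:main}.

\section{Lower bound}\label{sec:lower}

A learner must separate each stabilizer state from exponentially many neighbours, and a superposition of these neighbours has a large overlap with the state unless $t$ is large. The idea of summing $2(2^n-1)$ such terms in phase comes from the Fourier witness of Ref.~\cite{cclw}. We sum the state vectors themselves, which removes the need to find the optimal measurement.

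Consider a $t$-copy learner with worst-case error at most $\delta<1/8$. Clearly $t\geq1$, and the learner is described by a POVM $\{M_\psi\}_{\psi\in\stab_n}$. Adding up its error probabilities over all inputs $\phi$ gives
\begin{equation}
\sum_\psi\sum_{\phi\neq\psi}\bra\phi\tp M_\psi\ket\phi\tp\leq\delta\,|\stab_n| .
\end{equation}
So for some $\psi$ the inner sum is at most $\delta$. By (F2), we may conjugate the learner by a Clifford and assume that $\ket\psi=\ket{0^n}$. Write $M=M_\psi$ and $\Omega=\ket{0^n}\tp$. The learner also errs with probability at most $\delta$ on $\Omega$. Since $M^2\leq M$ and $(\id-M)^2\leq\id-M$, we get
\begin{equation}\label{eq:two}
\sum_{\phi\neq\psi}\big\|M\ket\phi\tp\big\|^2\leq\delta,\qquad\|(\id-M)\Omega\|^2\leq\delta .
\end{equation}

Let $\mcn$ consist of the $D=2(2^n-1)$ stabilizer states
\begin{equation}
\frac{\ket{0^n}\pm\ket v}{\sqrt2},\qquad v\in\mbf_2^n\setminus\{0\}.
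\end{equation}
Each has inner product $2^{-1/2}$ with $\ket{0^n}$, is orthogonal to its partner of opposite sign, and has inner product $1/2$ with the other $D-2$ members of $\mcn$. Put
\begin{equation}
w=\frac1{\sqrt D}\sum_{\phi\in\mcn}\ket\phi\tp,\qquad z=D\,2^{-t}.
\end{equation}
Then $\braket{\Omega|w}=\sqrt z$ and $\|w\|^2=1+(D-2)2^{-t}\leq1+z$. The triangle inequality, Cauchy--Schwarz and the first bound in Eq.~\eqref{eq:two} give $\|Mw\|\leq\sqrt\delta$. With the second bound,
\begin{align}
\sqrt z&=\braket{\Omega|M|w}+\braket{\Omega|(\id-M)|w}\nonumber\\
&\leq\sqrt\delta+\sqrt\delta\,\sqrt{1+z}.
\end{align}
Squaring and using $(p+q)^2\leq2p^2+2q^2$ yields $z\leq2\delta(2+z)$. Since $D\geq2^n$ and $\delta<1/8$,
\begin{equation}\label{eq:z}
2^{n-t}\leq z\leq\frac{4\delta}{1-2\delta}<\frac{16}3\,\delta<8\delta .
\end{equation}
As $t$ is an integer, $t\geq n+\lceil\log_2(1/\delta)\rceil-3$. This completes the proof of Theorem~\ref{thm:main}.

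For $n\geq2$ we have $D\geq\frac32\,2^n$, so Eq.~\eqref{eq:z} gives $2^{n-t}<32\delta/9<4\delta$, and the constant $-3$ improves to $-2$.

\section{Discussion}\label{sec:discussion}

The two proofs explain the leading coefficient by similar counts. A stabilizer can be found among $\mco(2^n)$ candidates, and each copy at least halves the chance that a false candidate survives. Conversely, each stabilizer state has at least $2^n$ neighbours at fidelity $1/2$, and each copy only halves its fidelity with them. Once there are enough copies to find the first stabilizer, the other $n-1$ cost only a constant number more.

Our measurement is not claimed to be optimal. With $t=n+c$ copies and $n\to\infty$, the optimal error is asymptotic to $2^{-c}$ for large $c$~\cite{hl2}, while Eq.~\eqref{eq:fail} guarantees $16\cdot2^{-c}$. Our algorithm also acts on all copies jointly, so it does not answer the question, raised in Ref.~\cite{cclw}, of whether coefficient one is attainable by measuring a bounded number of copies at a time.

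\onecolumngrid
\appendix

\section{Efficient affine fitting}\label{sec:circuit}

\runtime*
\begin{proof}
Gaussian elimination computes $\fit$ with a Boolean circuit of size $\mco(m^2t)$, as follows. Start with the $t$ equations in the unknowns $a_0,\dots,a_{m-1}$. For $j=m-1,\dots,0$, save a copy $E_j$ of the first current equation containing $a_j$, and add $E_j$ to every current equation containing $a_j$. If there is no such equation, declare $a_j$ free. Each step is one pass over the equations and takes $\mco(mt)$ gates. It removes $a_j$ from the current equations and preserves the joint solution set of the current and saved ones.

At the end, every current equation reads $0=0$ or $0=1$. If any reads $0=1$, output a fixed string encoding $\bot$. Otherwise, each saved $E_j$ expresses $a_j$ in terms of $a_0,\dots,a_{j-1}$. Setting the free variables to zero and evaluating the others in increasing order of $j$ gives the lexicographically first solution.

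Run this circuit reversibly with NOT, CNOT and Toffoli gates, copy its output, and uncompute~\cite{bennett}. This implements $\ket\x\ket0\mapsto\ket\x\ket{\fit(\x)}$ with $\mco(m^2t)$ gates and returns all work qubits to zero. Conjugating by $R_\sigma\tp$ and measuring the output register applies exactly the projectors of Eq.~\eqref{eq:proj}.

There are at most $3n$ such measurements, for a total of $\mco(n^3t)$ gates. The unitaries $(V_aR_\sigma)\tp$ take $\mco(n^2t)$ gates in all. Finally, $C$ has $\mco(n^2)$ one- and two-qubit gates, so conjugating $Z_1,\dots,Z_n$ through it takes time $\mco(n^3)$.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

\candidates*
\begin{proof}
Write each stabilizer of $\phi$, up to a phase, as $X^uZ^v$ with $u,v\in\mbf_2^m$. The vectors $u$ that occur form a subspace $U$. Let $e=(0,\dots,0,1)$. If $e\in U$, a stabilizer with $u=e$ has the form $P_{a,X}$ or $P_{a,Y}$. If $e\notin U$, there is a $v\in U^\perp$ with $v_m=v\cdot e=1$. Then $Z^v$ commutes with every stabilizer, so by (F1) one of $\pm Z^v$ is a stabilizer, and it has the form $P_{a,Z}$.
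\end{proof}

\fitting*
\begin{proof}
The outcome is distributed as $\fit(\x)$, where $\x$ consists of $t$ independent computational-basis samples of $R_\sigma\ket\phi$. For a given $a$, one sample satisfies Eq.~\eqref{eq:affine} with probability $(1+\braket{\phi|P_{a,\sigma}|\phi})/2$. By (F1), this equals $1$ if $P_{a,\sigma}$ fixes $\phi$, and is at most $1/2$ otherwise. Take a union bound over the $2^m$ values of $a$. Except with probability at most $2^m2^{-t}$, the solutions of the linear system are exactly those $a$ for which $P_{a,\sigma}$ fixes $\phi$, and then $\fit(\x)$ is the ideal outcome.
\end{proof}

\union*
\begin{proof}
We include, for completeness, the pure-state form of the proof of O'Donnell and Venkateswaran~\cite{ov}. Put $\Psi_0=\Psi$, $\Psi_j=A_j\Psi_{j-1}$ and $F=1-\|\Psi_k\|^2$. Telescoping gives $\Psi-\Psi_k=\sum_j(\id-A_j)\Psi_{j-1}$, and Pythagoras' theorem gives $F=\sum_j\|(\id-A_j)\Psi_{j-1}\|^2$. Since each $\id-A_j$ is a projector, Cauchy--Schwarz yields
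\begin{equation*}
\frac F2\leq1-\sqrt{1-F}\leq\big|\langle\Psi|\Psi-\Psi_k\rangle\big|
\leq\sum_j\|(\id-A_j)\Psi\|\,\|(\id-A_j)\Psi_{j-1}\|
\leq\Big(\sum_j\|(\id-A_j)\Psi\|^2\Big)^{1/2}\sqrt F .
\end{equation*}
If $F=0$ there is nothing to prove. Otherwise, divide by $\sqrt F$ and square.
\end{proof}

\end{document}
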